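\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{sectsty}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\allsectionsfont{\bfseries\sffamily}

\newtheoremstyle{cap}{}{}{\itshape}{}{\scshape}{.}{4pt}{}
\theoremstyle{cap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\dia}{\operatorname{diam}}
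\newcommand{\var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sg}[1]{\left\| #1 \right\|_{\mathrm{g}}}

\title{Concentration of Empirical Measures of Markov Chains without One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $n$ steps of a Markov chain contract the $1$-Wasserstein distance by a factor $D\kappa^n$. For $D=1$, dual distances between the empirical and the invariant measure are known to have sub-Gaussian fluctuations around their mean. We ask whether the restriction on $D$ is necessary, and find that the answer depends on the size of the state space. On every bounded space with a finite Dudley entropy integral, and on $\R^d$ under a transportation inequality, sub-Gaussian concentration holds for all $D$ and for all Lipschitz functions of the trajectory. However, a bound that is uniform over all spaces of diameter one exists if and only if $D\kappa\le 1$. Above this threshold we construct stationary chains whose fluctuations decay arbitrarily slowly. The positive results rest on a coupling of trajectories obtained by maximizing a conditional entropy.
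\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}} 60E15, 60J05, 60B10\\
\textbf{\textit{Keywords---}} Empirical Measure, Markov Chains, Concentration, Coupling, Metric Entropy

\section{Introduction and main results}

\subsection{Empirical measures}

Let $(\X,\rho)$ be a Polish metric space and let $(X_i)_{i\ge0}$ be a Markov chain on $\X$ with kernel $P$ and invariant law $\mu$. The error of the empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ on a class $S\subseteq\Lip_1(\X)$ of $1$-Lipschitz functions is
\begin{equation*}
d_S(\mu,\mu_n)=\sup\nolimits_{f\in S}|\mu(f)-\mu_n(f)|.
\end{equation*}
The full class $S=\Lip_1(\X)$ gives the Wasserstein distance $W_1$. This article is about the fluctuations of $d_S(\mu,\mu_n)$ around its expectation. For independent samples from a bounded space they are at most of order $n^{-1/2}$, however slowly the expectation itself decays (see Weed \& Bach~\cite{WB}).

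Our upper bounds use only one property of $d_S(\mu,\mu_n)$. Equip $\X^n$ with the metric $\rho_n(x,y)=\sum_{i=1}^n\rho(x_i,y_i)$, and call
\begin{equation*}
T_n=\tfrac1nF(X_1,\ldots,X_n),\qquad F\in\Lip_1(\X^n,\rho_n),
\end{equation*}
a \emph{Lipschitz statistic}. By the triangle inequality, $d_S(\mu,\mu_n)$ and $-d_S(\mu,\mu_n)$ are Lipschitz statistics.

\subsection{Contractive Markov chains}

We work under the hypothesis used by Kloeckner~\cite{Kl} and Riekert~\cite{Ri} to estimate $\E[d_S(\mu,\mu_n)]$.

\begin{assumption}\label{ass:con}
The measures $P^n(x,\cdot)$ have finite first moments, and for some $D\ge1$ and $\kappa\in(0,1)$,
\begin{equation*}
W_1(P^n(x,\cdot),P^n(y,\cdot))\le D\kappa^n\rho(x,y)\qquad(n\in\N,\ x,y\in\X).
\end{equation*}
\end{assumption}

Their bounds for the expectation allow any $D$. Concentration around the expectation, in contrast, is proved for $D=1$, which is positive Ricci curvature in the sense of Ollivier~\cite{Ol}. In that case, if $\dia(\X)\le1$, then by \cite[Theorem 1.5]{Ri}
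\begin{equation}\label{eq:known}
\prob\bigl(d_S(\mu,\mu_n)\ge\E[d_S(\mu,\mu_n)]+t\bigr)\le\exp\bigl(-2(1-\kappa)^2nt^2\bigr),
\end{equation}
and \cite[Theorem 1.6]{Ri} is a version for unbounded spaces. A remark in \cite[Section 2.2]{Ri} points out that the proof breaks down for $D>1$. We ask whether the conclusion breaks down as well.

The available methods do not decide this. Those of Marton~\cite{Ma}, Rio~\cite{Rio}, Djellout, Guillin \& Wu~\cite{DGW} and Dedecker \& Fan~\cite{DF} rely on coupling entire futures at a bounded total cost (see also the survey \cite{KR}), whereas Assumption~\ref{ass:con} couples one time marginal at a time. Paulin~\cite{Pa15} and Dedecker \& Gou\"ezel~\cite{DG} need no one-step condition, but they need convergence in total variation, and a contractive chain can have $P^n(x,\cdot)\perp\mu$ for every $n$. Multi-step Wasserstein contraction is treated by Paulin~\cite{Pa16}, extending Joulin \& Ollivier~\cite{JO}, for time averages of a single observable. Finally, \cite[Corollary D]{Kl} allows any $D$, but it bounds the probability of exceeding a multiple of an upper estimate for the mean, and so does not control deviations from the mean itself.

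\subsection{Concentration for an arbitrary prefactor}

Let $N(\varepsilon)$ be the smallest number of closed balls of radius $\varepsilon$ that cover $\X$, and set
\begin{equation*}
J(\X)=\int_0^1\sqrt{1+\log N(\varepsilon)}\,\dx\varepsilon.
\end{equation*}
This is the entropy integral of the state space. No entropy condition will be imposed on the class $S$. Throughout, $c$ denotes a positive constant depending only on $D$ and $\kappa$, and $\lesssim$ denotes an inequality up to such a constant. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:con} holds, that $\dia(\X)\le1$, and that $J(\X)<\infty$. Then for every initial distribution, every Lipschitz statistic $T_n$ and every $t\ge0$,
\begin{equation*}
\prob(T_n\ge\E T_n+t)\le\exp\bigl(-c\,nt^2/J(\X)^2\bigr).
\end{equation*}
\end{theorem}

A set of diameter at most one in a $d$-dimensional normed space has $N(\varepsilon)\le(3/\varepsilon)^d$. This gives the following special case.

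\begin{corollary}\label{cor:rd}
Let $\X$ be a closed subset of a $d$-dimensional normed space with $\dia(\X)\le1$, and suppose that Assumption~\ref{ass:con} holds. Then for all $S\subseteq\Lip_1(\X)$, $n\in\N$ and $t\ge0$,
\begin{equation*}
\prob\bigl(|d_S(\mu,\mu_n)-\E[d_S(\mu,\mu_n)]|\ge t\bigr)\le2\exp(-c\,nt^2/d).
\end{equation*}
\end{corollary}

For example, if $\mu$ has a bounded density then $n^{1/d}W_1(\mu,\mu_n)$ is bounded below by a positive constant. For $d\ge3$ the Borel--Cantelli lemma then shows that $W_1(\mu,\mu_n)/\E[W_1(\mu,\mu_n)]\to1$ almost surely.

The condition $D=1$ can also be removed from \cite[Theorem 1.6]{Ri} on Euclidean space. Recall that a law $\nu$ with finite first moment satisfies $T_1(C)$ if $W_1(\nu',\nu)^2\le2C\KL(\nu'\mid\nu)$ for all $\nu'$, where $\KL$ is the relative entropy.

\begin{theorem}\label{thm:t1}
Let $\X=\R^d$ with the Euclidean metric, and suppose that Assumption~\ref{ass:con} holds. If the initial distribution and all the measures $P(x,\cdot)$ satisfy $T_1(C)$, then for every Lipschitz statistic $T_n$ and every $t\ge0$,
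\begin{equation*}
\prob(T_n\ge\E T_n+t)\le\exp\bigl(-c\,nt^2/(Cd^2)\bigr).
\end{equation*}
\end{theorem}

To describe the proofs, start two chains at a small distance $s$ and run them for a block of $m$ steps, where $D\kappa^m$ is small. Assumption~\ref{ass:con} offers two couplings. The step-by-step coupling keeps the chains close throughout the block, but may multiply their distance by $(D\kappa)^m$. The optimal coupling of the endpoints reduces the distance, but gives no control inside the block. We show that one coupling achieves both, unless the position of the endpoint at scale $s$ carries information about a discretization of the block. The discretization has bounded entropy, so this can happen at only a bounded number of scales. These scales depend on the current state, and we avoid them most of the time by letting the chains approach each other at a randomly chosen speed.

\subsection{Dependence on the state space}

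Unlike \eqref{eq:known}, these bounds depend on the space. The next two theorems determine exactly when this dependence can be avoided.

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{ass:con} holds with $D\kappa\le1$, and that $\dia(\X)\le1$. Then for every initial distribution, every Lipschitz statistic $T_n$ and every $t\ge0$,
\begin{equation*}
\prob(T_n\ge\E T_n+t)\le\exp\bigl(-2^{-10}(1-\kappa)nt^2\bigr).
\end{equation*}
\end{theorem}

For $D\kappa<1$ the kernel contracts in one step, so the interest of Theorem~\ref{thm:free} is that it holds uniformly up to and including $D\kappa=1$.

\begin{theorem}\label{thm:counter}
Let $\kappa\in(0,1)$ and $D\kappa>1$, and put $\eta=\log(D\kappa)/\log D$. For every $n\in\N$ there are a finite ultrametric space $\X$ of diameter one, a stationary Markov chain on $\X$ satisfying Assumption~\ref{ass:con}, and a class $S\subseteq\Lip_1(\X)$ such that
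\begin{equation*}
\prob\bigl(d_S(\mu,\mu_n)\ge\E[d_S(\mu,\mu_n)]+\eta/36\bigr)\ge1/3.
\end{equation*}
\end{theorem}

Every law on a space of diameter one satisfies $T_1(1/4)$. Hence neither concentration theorem of \cite{Ri} extends to $D\kappa>1$ on general spaces, whatever the constants. Moreover, the dimension cannot be dropped from Corollary~\ref{cor:rd}, and the entropy condition in Theorem~\ref{thm:main} cannot be weakened to compactness.

\begin{corollary}\label{cor:counter}
Let $\kappa\in(0,1)$ and $D\kappa>1$.
\begin{enumerate}[(i)]
\item Let $K(d)$ be the smallest constant such that the left-hand side of \eqref{eq:known} is at most $\exp(-nt^2/K(d))$ for all $n$, $t$, $S$ and all chains satisfying Assumption~\ref{ass:con} on a closed subset of Euclidean $\R^d$ of diameter at most one. Then $\log d\lesssim K(d)\lesssim d$ for all large $d$.
\item For every positive sequence $\varepsilon_n\to0$ there are a stationary chain satisfying Assumption~\ref{ass:con} on a compact space $\X$ of diameter one and a class $S\subseteq\Lip_1(\X)$ such that $\var(d_S(\mu,\mu_n))\ge\varepsilon_n$ for infinitely many $n$.
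\end{enumerate}
\end{corollary}

We do not determine the exact order of $K(d)$. Also, the class $S$ in Theorem~\ref{thm:counter} is built for the purpose, and we do not know whether such an example exists for $W_1$ itself.

\section{Proofs}

We use Kantorovich duality and the gluing lemma (see \cite{Vi}) without further mention. Put $L=D\kappa$.

\subsection{From couplings to concentration}

Let $Q^n_x$ be the law of $(X_1,\ldots,X_n)$ given $X_0=x$, and let $B_n(x,y)$ be the $1$-Wasserstein distance between $Q_x^n$ and $Q_y^n$ for the metric $\rho_n$. It is nondecreasing in $n$, and we set $B_0=0$.

\begin{lemma}\label{lem:concat}
For every coupling $(\xi,\xi')$ of $Q_x^m$ and $Q_y^m$,
\begin{equation}\label{eq:concat}
B_{m+n}(x,y)\le\E\bigl[\rho_m(\xi,\xi')+B_n(\xi_m,\xi_m')\bigr].
\end{equation}
Moreover, $B_n(x,y)\le(L+L^2+\cdots+L^n)\rho(x,y)$.
\end{lemma}

\begin{proof}
For $F\in\Lip_1(\X^{m+n})$, the function $G(z)=\int F(z,w)\,Q^n_{z_m}(\dx w)$ on $\X^m$ satisfies $|G(z)-G(z')|\le\rho_m(z,z')+B_n(z_m,z'_m)$. Since $Q_x^{m+n}(F)-Q_y^{m+n}(F)=\E[G(\xi)-G(\xi')]$, duality gives \eqref{eq:concat}. The second claim follows by induction, using $m=1$ and an optimal coupling. This induction also shows that each pseudometric $B_n$ is continuous, hence measurable.
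\end{proof}

For a real random variable $V$, let $\sg{V}$ be the smallest $\sigma\ge0$ such that $\E e^{\lambda(V-\E V)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. This is a seminorm, and
\begin{equation*}
\var V\le\sg{V}^2,\qquad\prob(V\ge\E V+t)\le\exp\bigl(-t^2/(2\sg{V}^2)\bigr).
\end{equation*}
By Hoeffding's lemma, $\sg{V}\le b/2$ if $V$ takes values in an interval of length $b$. The equivalence of $\sg{V}$ with the Orlicz $\psi_2$-norm of $V-\E V$ \cite[Sections 2.5 and 2.6]{Ve} gives an absolute constant $C_0$ such that
\begin{equation}\label{eq:dom}
|V|\le U\quad\Longrightarrow\quad\sg{V}\le C_0(\E U+\sg{U}).
\end{equation}

Fix a family $\mathcal I$ of initial distributions containing all Dirac measures. Let $\sigma_n$ be the supremum of $\sg{F(X_1,\ldots,X_n)}$ over $F\in\Lip_1(\X^n)$ and over initial distributions in $\mathcal I$. Then $\sigma_n$ is nondecreasing, and Lipschitz statistics satisfy
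\begin{equation}\label{eq:tail}
\prob(T_n\ge\E T_n+t)\le\exp\bigl(-n^2t^2/(2\sigma_n^2)\bigr).
\end{equation}

The next lemma shows that $B_n$ need not be bounded for $\sigma_n$ to be of order $\sqrt n$. It adapts to nonlinear functions the dyadic induction that Peligrad, Utev \& Wu~\cite{PUW} use for sums under a condition of Maxwell--Woodroofe type \cite{MW}.

\begin{lemma}\label{lem:dyadic}
Suppose that for each $n$ and each initial distribution in $\mathcal I$ there is a point $z\in\X$ such that $|V|\le B_n(X_n,z)$ implies $\sg{V}\le b_n$. Then for all integers $n\ge\ell\ge1$,
\begin{equation*}
\frac{\sigma_n}{\sqrt n}\le\frac{\sqrt2\,\sigma_\ell}{\sqrt\ell}+\sum_{j\ge0}\frac{b_{2^j\ell}}{\sqrt{2^j\ell}}.
\end{equation*}
The choice $b_n=\sup_{x,y}B_n(x,y)$ is always admissible.
\end{lemma}

\begin{proof}
Let $F\in\Lip_1(\X^{2n})$ and write $X=(X_1,\ldots,X_n)$. The conditional mean of $F(X_1,\ldots,X_{2n})$ given $X$ is
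\begin{equation*}
\int F(X,w)\,Q^n_{X_n}(\dx w)=\int F(X,w)\,Q^n_z(\dx w)+V,\qquad|V|\le B_n(X_n,z).
\end{equation*}
The integral on the right is a $1$-Lipschitz function of $X$, so the conditional mean has seminorm at most $\sigma_n+b_n$. Given $X$, the Markov property bounds the conditional seminorm of $F(X_1,\ldots,X_{2n})$ by $\sigma_n$. Combining the two bounds on moment generating functions yields $\sigma_{2n}^2\le\sigma_n^2+(\sigma_n+b_n)^2$, and therefore
\begin{equation*}
\frac{\sigma_{2n}}{\sqrt{2n}}\le\frac{\sigma_n}{\sqrt n}+\frac{b_n}{\sqrt{2n}}.
\end{equation*}
Iterate this from $\ell$ up to the number $2^j\ell\in[n,2n)$ and use monotonicity. The last assertion is Hoeffding's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Since $L\le1$, Lemma~\ref{lem:concat} gives $B_n\le n\rho$. Apply \eqref{eq:concat} to a coupling of $Q_x^m$ and $Q_y^m$ whose endpoints are optimally coupled. This gives
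\begin{equation*}
B_n\le B_{m+n}\le m+nD\kappa^m\le m+n\kappa^{m-1}\qquad(m\ge1).
\end{equation*}
Let $\ell=\lceil(1-\kappa)^{-1}\rceil$, so that $\kappa^\ell\le1/2$. With $m=j\ell+1$ we get $B_{2^j\ell}\le(j+2)\ell$. Let $\mathcal I$ consist of all laws. As $\sigma_\ell\le\ell/2$, Lemma~\ref{lem:dyadic} shows for $n\ge\ell$ that
\begin{equation*}
\sigma_n\le\sqrt{\ell n}\,\Bigl(2^{-1/2}+\sum_{j\ge0}(j+2)2^{-j/2}\Bigr)\le16\sqrt{\ell n}.
\end{equation*}
For $n<\ell$ the same bound follows from $\sigma_n\le n/2$. Now use \eqref{eq:tail} and $\ell\le2/(1-\kappa)$.
\end{proof}

\subsection{Coupling a single block}

From now on $D$ is arbitrary. Let $\theta=2^{-8}$, let $m$ be the smallest positive integer with $D\kappa^m\le\theta$, and set
\begin{equation*}
A=1+L+\cdots+L^m,\qquad\delta=(2^{10}A)^{-2}.
\end{equation*}
Write $Q_x=Q_x^m$ and $\nu_x=P^m(x,\cdot)$. By Lemma~\ref{lem:concat} and Assumption~\ref{ass:con},
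\begin{equation}\label{eq:two}
B_m(x,y)\le(A-1)\rho(x,y),\qquad W_1(\nu_x,\nu_y)\le\theta\rho(x,y).
\end{equation}
To treat Theorems~\ref{thm:main} and~\ref{thm:t1} together we use the following condition, which will be checked in both cases. Here $H$ denotes Shannon entropy.

\begin{assumption}\label{ass:ent}
For each $k\ge1$ there are a number $H_k\in[1,\infty)$ and a countable set $\cN_k\subseteq\X$ meeting every closed ball of radius $2^{-k}$, such that the following holds for all $x\in\X$ and $\xi\sim Q_x$.
\begin{enumerate}[(i)]
\item If $\xi^*\sim Q_x$ is coupled with $\xi$ in any way, then $\E\rho_m(\xi,\xi^*)\le m$.
\item If $Y$ takes values in $\cN_k^m$ and $\E\rho_m(Y,\xi)\le m+2A$, then $H(Y)\le H_k$.
\end{enumerate}
\end{assumption}

For $k\ge1$, $x\in\X$ and $r\ge0$, let $\cK_k(x,r)$ be the set of laws of pairs $(Y,Z)$ with values in $\cN_k^m\times\X$ such that $Z\sim\nu_x$ and, for some coupling with $\xi\sim Q_x$,
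\begin{equation}\label{eq:K}
\E\rho_m(Y,\xi)\le m2^{-k}+r,\qquad\E\rho(Z,\xi_m)\le r.
\end{equation}
Thus $Y$ is a discretized block and $Z$ is a perturbed endpoint that still has the correct law. The set is nonempty, since we may round $\xi$ to $\cN_k^m$ and take $Z=\xi_m$. For the law $\pi$ of $(Y,Z)$ write $\cH(\pi)=H(Y\mid Z)$, and define
\begin{equation*}
h_k(x,r)=\sup\{\cH(\pi)\colon\pi\in\cK_k(x,r)\}.
\end{equation*}
The constraints \eqref{eq:K} are linear under mixing and $\cH$ is concave. So $\cK_k(x,r)$ is convex, and $h_k(x,\cdot)$ is nonnegative, nondecreasing and concave. Assumption~\ref{ass:ent} gives $h_k(x,2A)\le H_k$. In particular $h_k(x,\cdot)$ is finite and continuous on $(0,\infty)$.

\begin{lemma}\label{lem:transfer}
Let $x,y\in\X$ and $\pi'\in\cK_k(y,r)$. There is a law $\tilde\pi\in\cK_k(x,r+A\rho(x,y))$ with $\cH(\tilde\pi)\ge\cH(\pi')$. Moreover, $(Y',\tilde Z)\sim\tilde\pi$ can be coupled with $\xi'\sim Q_y$ so that
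\begin{equation}\label{eq:transfer}
\E\rho_m(Y',\xi')\le m2^{-k}+r,\qquad\E\rho(\tilde Z,\xi'_m)\le r+\theta\rho(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Couple $(Y',Z')\sim\pi'$ with $\xi'\sim Q_y$ as in \eqref{eq:K}. Draw $\tilde Z\sim\nu_x$ from $Z'\sim\nu_y$ by an optimal coupling, conditionally independently of $(Y',\xi')$ given $Z'$. Let $\tilde\pi$ be the law of $(Y',\tilde Z)$. Then \eqref{eq:transfer} follows from \eqref{eq:two}, and $H(Y'\mid\tilde Z)\ge H(Y'\mid Z')$ by the data processing inequality. Finally, glue on $\xi\sim Q_x$ with $\E\rho_m(\xi,\xi')\le(A-1)\rho(x,y)$. The triangle inequality shows that $\tilde\pi\in\cK_k(x,r+A\rho(x,y))$.
\end{proof}

It follows that $h_k(y,r)\le h_k(x,r+A\rho(x,y))$ for all $x,y$. Hence $h_k$ is jointly continuous on $\X\times(0,\infty)$.

The next lemma combines the two estimates in \eqref{eq:two} in a single coupling. Looking for a scale at which a bounded monotone entropy is nearly constant is a familiar device; see for instance the entropy decrement argument of Tao~\cite{Tao}.

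\begin{lemma}\label{lem:block}
Let $s>0$ and $\rho(x,y)\le s$. Suppose that either $k=0$, or $k\ge1$ and
\begin{equation}\label{eq:good}
h_k(z,2As)-h_k(z,\theta s)\le\delta\qquad\text{for both }z=x\text{ and }z=y.
\end{equation}
Then there is a coupling $(\xi,\xi')$ of $Q_x$ and $Q_y$ such that
\begin{equation*}
\E\rho_m(\xi,\xi')\le6m2^{-k}+9As,\qquad\E\rho(\xi_m,\xi_m')\le9As,\qquad\E\sqrt{\rho(\xi_m,\xi'_m)}\le\tfrac14\sqrt s.
\end{equation*}
For $k=0$ the first two bounds can be replaced by $m+As$ and $\theta s$.
\end{lemma}

\begin{proof}
For $k=0$, take any coupling whose endpoints are optimally coupled. Then $\E\rho(\xi_m,\xi'_m)\le\theta s$, and Jensen's inequality gives the third bound. Glue on $\xi^*\sim Q_x$ with $\E\rho_m(\xi^*,\xi')\le As$. Assumption~\ref{ass:ent}(i) then gives $\E\rho_m(\xi,\xi')\le m+As$.

Let $k\ge1$. By symmetry we may assume that $h:=h_k(x,\theta s)\le h_k(y,\theta s)$. Choose $\pi\in\cK_k(x,\theta s)$ and $\pi'\in\cK_k(y,\theta s)$ with $\cH(\pi),\cH(\pi')\ge h-\delta$, and obtain $\tilde\pi$ from $\pi'$ by Lemma~\ref{lem:transfer}. Both $\pi$ and $\tilde\pi$ belong to $\cK_k(x,2As)$, and hence so does $\bar\pi=\frac12(\pi+\tilde\pi)$. Thus $\cH(\bar\pi)\le h+\delta$ by \eqref{eq:good}. All three laws have second marginal $\nu_x$, so
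\begin{equation*}
\tfrac12\KL(\pi\mid\bar\pi)+\tfrac12\KL(\tilde\pi\mid\bar\pi)=\cH(\bar\pi)-\tfrac12\cH(\pi)-\tfrac12\cH(\tilde\pi)\le2\delta.
\end{equation*}
Let $\tau=\sup_E|\pi(E)-\tilde\pi(E)|$. By Pinsker's inequality each relative entropy is at least $\tau^2/2$. Therefore $\tau\le2\sqrt\delta$.

Put $a=2m2^{-k}+4As$ and $b=4As$. Since $\pi,\tilde\pi\in\cK_k(x,2As)$, gluing along $\xi$ shows that their Wasserstein distance for the metric $\rho_m/a+\rho/b$ on $\X^m\times\X$ is at most $2$. By duality this distance depends only on $\pi-\tilde\pi$, so there is an optimal coupling that leaves the common part $\pi\wedge\tilde\pi$ in place. Under this coupling of $(Y,Z)\sim\pi$ and $(Y',\tilde Z)\sim\tilde\pi$,
\begin{equation*}
\E\rho_m(Y,Y')\le2a,\qquad\E\rho(Z,\tilde Z)\le8As,\qquad\prob(Z\ne\tilde Z)\le2\sqrt\delta.
\end{equation*}
The Cauchy--Schwarz inequality now gives
\begin{equation*}
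\E\sqrt{\rho(Z,\tilde Z)}\le\bigl(16As\sqrt\delta\,\bigr)^{1/2}=\tfrac18\sqrt s.
\end{equation*}

Finally, glue $\xi\sim Q_x$ to $(Y,Z)$ as in \eqref{eq:K}, and $\xi'\sim Q_y$ to $(Y',\tilde Z)$ as in \eqref{eq:transfer}, both with $r=\theta s$. Then
\begin{equation*}
\E\rho_m(\xi,\xi')\le2a+2(m2^{-k}+\theta s),\qquad\E[\rho(\xi_m,Z)+\rho(\tilde Z,\xi_m')]\le3\theta s.
\end{equation*}
The first two claimed bounds follow. The third follows from subadditivity of the square root, Jensen's inequality and $\sqrt{3\theta}\le\frac18$.
\end{proof}

\subsection{Coupling long trajectories}

We now concatenate blocks. A qualitative passage from exponential mixing to closeness of long trajectories also occurs, for smooth dynamical systems and by different means, in the work of Dolgopyat, Kanigowski \& Rodriguez Hertz~\cite{DKR}.

\begin{prop}\label{prop:cost}
Under Assumptions~\ref{ass:con} and~\ref{ass:ent}, for all $n\ge1$ and $x,y\in\X$,
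\begin{equation*}
B_n(x,y)\lesssim\rho(x,y)+\beta_n,\qquad\text{where}\quad\beta_n=\sum_{k\ge1}2^{-k}\min\bigl(n,H_k^{3/4}n^{1/4}\bigr).
\end{equation*}
\end{prop}

\begin{proof}
Fix a speed $u\in[1,2]$, over which we will average at the end. For $t\ge1$ put $r_t=2^{-ut}$ and $\lambda_{t,k}=t/H_k$. When $H_k<t$, let
\begin{equation*}
\Delta_{t,k}(z)=h_k\bigl(z,2A\min(1,\lambda_{t,k}^2r_t)\bigr)-h_k(z,\theta r_t)\ge0.
\end{equation*}
Define
\begin{equation*}
g_t(z)=\sum_{k\colon H_k<t}2^{-k}\min\bigl(1,\Delta_{t,k}(z)/\delta\bigr),\qquad a_t=2^{-t/2}+\sum_{k\ge1}2^{-k}\min(1,H_k/t).
\end{equation*}
The function $g_t$ is bounded and continuous in $(u,z)$, and $a_t$ is decreasing in $t$.

\emph{Step 1: one block.} Let $C_1=2(m+A)$ and $C_2=12m+9A(1+C_1)$. Given $t,x,y$, put $s=\max(r_t,\rho(x,y))$. We claim that some coupling of $Q_x$ and $Q_y$ satisfies $\E\sqrt{\rho(\xi_m,\xi_m')}\le\frac14\sqrt s$ and
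\begin{equation}\label{eq:step}
\E\bigl[\rho_m(\xi,\xi')+C_1\rho(\xi_m,\xi'_m)\bigr]\le C_1\rho(x,y)+C_2\Bigl(g_t(x)+g_t(y)+a_t\sqrt{s/r_t}\Bigr).
\end{equation}
If $s>1$, then $s=\rho(x,y)$. Lemma~\ref{lem:block} with $k=0$ bounds the left-hand side by $(m+A+C_1\theta)s\le C_1s$, as required.

Suppose that $s\le1$. Let $k$ be the smallest index in $\{1,\ldots,t\}$ for which \eqref{eq:good} fails, or $k=t+1$ if there is none. Lemma~\ref{lem:block} applies with index $k-1$, and bounds the left-hand side of \eqref{eq:step} by $12m2^{-k}+9A(1+C_1)s$. We have $s\le\sqrt s\le a_t\sqrt{s/r_t}$. So it suffices to prove
\begin{equation*}
2^{-k}\le g_t(x)+g_t(y)+a_t\sqrt{s/r_t}.
\end{equation*}
If $k=t+1$ or $H_k\ge t$, then $2^{-k}\le a_t$. If $H_k<t$ and $s>\lambda_{t,k}^2r_t$, then $a_t\sqrt{s/r_t}\ge2^{-k}(H_k/t)\lambda_{t,k}=2^{-k}$. In the remaining case \eqref{eq:good} fails, $H_k<t$, and $r_t\le s\le\min(1,\lambda_{t,k}^2r_t)$. Monotonicity of $h_k$ then gives $\Delta_{t,k}(z)>\delta$ for $z=x$ or $z=y$, and hence $g_t(z)\ge2^{-k}$. This proves the claim.

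\emph{Step 2: iteration.} Fix $n$ and put $G_t=\sum_{i=t}^nP^{m(i-t)}g_i$. We show by backward induction on $t=n+1,\ldots,1$ that for all $x,y$,
\begin{equation}\label{eq:ind}
B_{m(n+1-t)}(x,y)\le C_1\rho(x,y)+C_2\Bigl(G_t(x)+G_t(y)+2a_t\sqrt{\rho(x,y)/r_t}+2\sum_{i=t}^na_i\Bigr).
\end{equation}
For $t=n+1$ the left-hand side is zero. For the inductive step, apply \eqref{eq:concat} to the coupling from Step 1 and insert \eqref{eq:ind} for $t+1$. We have $g_t(x)+\E G_{t+1}(\xi_m)=G_t(x)$, and likewise for $y$. Since $r_{t+1}\ge r_t/4$,
\begin{equation*}
a_t\sqrt{s/r_t}+2a_{t+1}\E\sqrt{\rho(\xi_m,\xi'_m)/r_{t+1}}\le2a_t\sqrt{s/r_t}\le2a_t+2a_t\sqrt{\rho(x,y)/r_t}.
\end{equation*}
Together with \eqref{eq:step}, this proves \eqref{eq:ind}. Taking $t=1$ and using $a_1\le2$ and $r_1\ge\frac14$, we obtain
\begin{equation}\label{eq:beforeavg}
B_n(x,y)\le B_{mn}(x,y)\lesssim1+\rho(x,y)+G_1(x)+G_1(y)+\sum_{t=1}^na_t.
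\end{equation}

\emph{Step 3: averaging over the speed.} Fix $z,t,k$ with $H_k<t$. The function $\phi(v)=h_k(z,\min(2A,2^v))$ is nondecreasing on $\R$ with values in $[0,H_k]$. We have $\Delta_{t,k}(z)=\phi(v+w)-\phi(v)$, where $v=\log_2\theta-ut$ and $w=\log_2(2A\lambda_{t,k}^2/\theta)$. Consequently
\begin{equation*}
\int_1^2\Delta_{t,k}(z)\,\dx u\le\frac1t\int_\R\bigl(\phi(v+w)-\phi(v)\bigr)\,\dx v\le\frac{wH_k}{t}\lesssim(H_k/t)^{3/4}.
\end{equation*}
So, uniformly in $z$,
\begin{equation*}
a_t+\int_1^2g_t(z)\,\dx u\lesssim2^{-t/2}+\sum_{k\ge1}2^{-k}\min(1,H_k/t)^{3/4}.
\end{equation*}
Neither $P$ nor $B_n$ depends on $u$. Integrate \eqref{eq:beforeavg} over $u$ and use Fubini's theorem. The proposition follows, because $\beta_n\ge1$ and $\sum_{t\le n}\min(1,H_k/t)^{3/4}\le4\min(n,H_k^{3/4}n^{1/4})$.
\end{proof}

Splitting the sum over $j$ according to whether $2^j\le H_k$ gives two geometric series, and shows that
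\begin{equation}\label{eq:dudley}
\sum_{j\ge0}2^{-j/2}\beta_{2^j}=\sum_{k\ge1}2^{-k}\sum_{j\ge0}\min\bigl(2^{j/2},H_k^{3/4}2^{-j/4}\bigr)\lesssim\sum_{k\ge1}2^{-k}\sqrt{H_k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cN_k$ be the set of centers of a minimal cover by balls of radius $2^{-k}$. Assumption~\ref{ass:ent} holds with $H_k=m(1+\log N(2^{-k}))$, and Proposition~\ref{prop:cost} gives $\sup B_n\lesssim\beta_n$. Let $\mathcal I$ consist of all laws. Since $\sigma_1\le\frac12$, Lemma~\ref{lem:dyadic} with $\ell=1$ and \eqref{eq:dudley} yield
\begin{equation*}
\sigma_n\lesssim\sqrt n\sum_{k\ge1}2^{-k}\sqrt{1+\log N(2^{-k})}\le2\sqrt n\,J(\X).
\end{equation*}
The theorem follows from \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:t1}]
The statement is invariant under dilations, so we may assume that $C=(1-\kappa^2)/(4dD^2)$. Let $\mathcal I$ consist of the laws satisfying $T_1(C)$. By Bobkov \& G\"otze~\cite{BG}, these are the laws under which every $1$-Lipschitz function has seminorm at most $\sqrt C$. If $f\in\Lip_1(\R^d)$, then $P^jf$ is $D\kappa^j$-Lipschitz. Conditioning successively on $X_{n-1},\ldots,X_0$ therefore gives
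\begin{equation}\label{eq:marg}
\sg{f(X_n)}^2\le C\sum_{j=0}^nD^2\kappa^{2j}\le\frac1{4d}
\end{equation}
for every initial distribution in $\mathcal I$. Applied to the coordinate functions, this shows that $\E|X_n-\E X_n|\le\frac12$. In particular Assumption~\ref{ass:ent}(i) holds.

Let $\cN_k$ be a maximal $2^{-k}$-separated subset of $\R^d$. A ball of radius $j+1$ contains at most $(2^{k+2}(j+1))^d$ of its points. Hence, for every $z\in\R^d$,
\begin{equation*}
\sum_{y\in\cN_k}e^{-d|y-z|}\le2^{(k+2)d}\sum_{j\ge0}\bigl((j+1)e^{-j}\bigr)^d\le3\cdot2^{(k+2)d}.
\end{equation*}
For $Y$ and $\xi$ as in Assumption~\ref{ass:ent}(ii), Gibbs' inequality gives
\begin{equation*}
H(Y)\le\sum_{i=1}^mH(Y_i)\le d\sum_{i=1}^m\E|Y_i-\E\xi_i|+m\log\bigl(3\cdot2^{(k+2)d}\bigr)\lesssim dk.
\end{equation*}
So Assumption~\ref{ass:ent} holds with $H_k\lesssim dk$.

In Lemma~\ref{lem:dyadic} take $z=\E X_n$. By Proposition~\ref{prop:cost}, \eqref{eq:dom} and \eqref{eq:marg}, we may choose $b_n\lesssim\beta_n$. Also $\sigma_1\le\frac12$ by \eqref{eq:marg}. Using \eqref{eq:dudley} we obtain $\sigma_n^2\lesssim dn\lesssim Cd^2n$, and \eqref{eq:tail} completes the proof.
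\end{proof}

\subsection{The counterexample}

Let $L=D\kappa>1$ and fix $n$. At each step, the chain below makes two copies of its coordinates. One copy is exact and has its weight in the metric reduced. The other has its weight increased and is masked by a fresh random key, which is visible for one step. A coupling can erase the differences in the second copy, but only by using different keys, which costs one unit of distance. It has to do so at a positive fraction of all times. The trajectories thus behave like the codewords of a tree code in the sense of Schulman~\cite{Sch}.

Let $q=36n^2\lceil1/\eta\rceil$. Let $\mathcal W$ be the set of binary words $w$ of length $|w|\le n$, including the empty word $\varnothing$, and let $\X=(\Z/q\Z)^{\mathcal W}$. Define weights by
\begin{equation*}
\omega(\varnothing)=1,\qquad\omega(0w)=\kappa\,\omega(w),\qquad\omega(1w)=\min(1,L\,\omega(w)).
\end{equation*}
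For $e\in\X$ and $0\le j\le n$, put $|e|_j=\max\{\omega(w)\colon|w|\le j,\ e(w)\ne0\}$, where an empty maximum is $0$. We call $x(\varnothing)$ the \emph{root} of $x$, and set
\begin{equation*}
\key(x)=\bigl(x(1w)-x(0w)\bigr)_{|w|<n},\qquad\rho(x,y)=\max\bigl(|x-y|_n,\mathbf 1\{\key(x)\ne\key(y)\}\bigr).
\end{equation*}
This is an ultrametric of diameter one. Points at distance less than one have the same root and the same key.

The chain moves according to
\begin{equation}\label{eq:shift}
X_{t+1}(0w)=X_t(w)\qquad(|w|<n),
\end{equation}
and all other coordinates of $X_{t+1}$ are drawn independently and uniformly. Equivalently, the root and the key of $X_{t+1}$ are drawn independently and uniformly. The uniform law $\mu$ on $\X$ is invariant, and we let $(X_t)_{t\in\Z}$ be the stationary chain.

\begin{lemma}
This kernel satisfies Assumption~\ref{ass:con}.
\end{lemma}

\begin{proof}
Start two chains at $x$ and $y$, and fix $t\ge1$. In the first $t-1$ steps use the same fresh coordinates for both. Such a step turns the difference $e$ into $e'$ with $e'(0w)=e(w)$ and all other coordinates zero, so $|e'|_n\le\kappa|e|_n$. In the last step use the same root and key. Then $e'(\varnothing)=0$ and $e'(0w)=e'(1w)=e(w)$, and the new distance is $|e'|_n\le L|e|_n$. The final distance is therefore at most $L\kappa^{t-1}|x-y|_n\le D\kappa^t\rho(x,y)$.
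\end{proof}

Fix a set $M\subseteq\Z/q\Z$ with $q/(4n)$ elements. A \emph{reference path} is a sequence $y=(y_s)_{-n<s\le n}$ in $\X$ that obeys \eqref{eq:shift} and whose roots are pairwise distinct and lie outside $M$. For such a path let
\begin{equation*}
U_y=\{x\in\X\colon\rho(x,y_s)<1\text{ for some }1\le s\le n\}.
\end{equation*}
Let $S$ consist of the indicator functions of all the sets $U_y$. They are $1$-Lipschitz because $\rho$ is an ultrametric. By considering the roots we see that $\mu(U_y)\le n/q\le\eta/36$.

\begin{lemma}\label{lem:escape}
Let $0\le t_0\le n$. Suppose that $x_{t_0},\ldots,x_n$ obeys \eqref{eq:shift} and that the root of $x_{t_0}$ lies in $M$. Then for every reference path $y$, at least $\eta(n-t_0)$ of the indices $t\in\{t_0+1,\ldots,n\}$ satisfy $x_t\notin U_y$.
\end{lemma}

\begin{proof}
Let $T=n-t_0$, and for $0\le j\le T$ set
\begin{equation*}
\gamma_j=\min_{j-n<s\le n}|x_{t_0+j}-y_s|_j.
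\end{equation*}
No root of $y$ lies in $M$, so $\gamma_0=1$. Let $j\ge1$ and $j-n<s\le n$, and write $e=x_{t_0+j}-y_s$ and $e^-=x_{t_0+j-1}-y_{s-1}$. By \eqref{eq:shift} we have $e(0w)=e^-(w)$. Hence $|e|_j\ge\kappa|e^-|_{j-1}\ge\kappa\gamma_{j-1}$, and so $\gamma_j\ge\kappa\gamma_{j-1}$.

Suppose now that $x_{t_0+j}\in U_y$, and choose $s\in\{1,\ldots,n\}$ with $\rho(x_{t_0+j},y_s)<1$. Every other point of $y$ has a different root, so the minimum is attained at $s$ and $\gamma_j=|e|_j<1$. The keys agree, so $e(1w)=e(0w)=e^-(w)$. This gives $|e|_j\ge\min(1,L|e^-|_{j-1})$. Since $|e|_j<1$, we conclude that $\gamma_j\ge L\gamma_{j-1}$.

If $R$ is the number of indices with $x_t\notin U_y$, it follows that $1\ge\gamma_T\ge\kappa^RL^{T-R}=L^TD^{-R}$. Thus $R\ge\eta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The roots of the $X_t$ are independent and uniform. With probability at least $1-(1-\frac1{4n})^{n/2}\ge1-e^{-1/8}\ge\frac19$, some $X_{t_0}$ with $0\le t_0\le n/2$ has its root in $M$. On this event Lemma~\ref{lem:escape} gives $\mu_n(U_y)\le1-\eta/2$ for all $y$. Since also $\mu(U_y)\le1-\eta/2$, we get $d_S(\mu,\mu_n)\le1-\eta/2$. As $d_S\le1$ always,
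\begin{equation*}
\E[d_S(\mu,\mu_n)]\le1-\eta/18.
\end{equation*}
On the other hand, $y=(X_s)_{-n<s\le n}$ is itself a reference path with probability at least $1-\frac{2n}{4n}-\frac{2n^2}{q}\ge\frac13$. In that case $\mu_n(U_y)=1$, and so $d_S(\mu,\mu_n)\ge1-\eta/36$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counter}]
(i) The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, apply the construction with $D'=\sqrt{D/\kappa}\in(1/\kappa,D)$ in place of $D$. A finite ultrametric space embeds isometrically in Hilbert space \cite{TV}. By the Johnson--Lindenstrauss lemma \cite{JL}, there is thus a map $\iota\colon\X\to\R^d$ with
\begin{equation*}
(D'/D)\,\rho(x,y)\le|\iota(x)-\iota(y)|\le\rho(x,y),
\end{equation*}
provided that $d$ exceeds a multiple of $\log|\X|$ depending only on $D'/D$. Since $\log|\X|\le2^{n+1}\log q\lesssim3^n$, for large $d$ we can take $n\gtrsim\log d$. The image chain satisfies Assumption~\ref{ass:con} with constants $D$ and $\kappa$, and the functions in $(D'/D)S$ are $1$-Lipschitz on $\iota(\X)$. Theorem~\ref{thm:counter} now gives $\frac13\le\exp(-cn/K(d))$, that is, $K(d)\gtrsim n$.

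(ii) Let $v=\frac13(\eta/36)^2$, and choose $n_1<n_2<\cdots$ with $\varepsilon_{n_k}\le4^{-k}v$. Let $(\X_k,\rho^{(k)})$ and $S_k$ be given by Theorem~\ref{thm:counter} for $n=n_k$. Run the corresponding stationary chains independently on $\X=\prod_{k\ge1}\X_k$, with the metric $\sum_k2^{-k}\rho^{(k)}$. Coupling each factor separately shows that Assumption~\ref{ass:con} holds. Let $S$ consist of the functions $x\mapsto\sum_k\pm2^{-k}f_k(x_k)$ with $f_k\in S_k$ and arbitrary signs. Then $d_S=\sum_k2^{-k}d_{S_k}$ is a sum of independent random variables, and its variance at time $n_k$ is at least $4^{-k}v$.
\end{proof}

\begin{remark}
A prefactor $D>1$ often comes from one-step contraction in a bi-Lipschitz equivalent metric, but Theorem~\ref{thm:main} cannot be reduced to that case. In the product above, replace the weights $2^{-k}$ by weights that decrease so fast that $J(\X)<\infty$. If an equivalent metric made the kernel contract in one step, Lemma~\ref{lem:concat} would give $B_n\le C'\rho$ for all $n$ and some constant $C'$. Considering points that differ in one factor only, we would get $B_n\le C'$ in every factor. By Lemma~\ref{lem:dyadic}, the variance of $d_{S_k}$ at time $n_k$ would then tend to zero, whereas it is at least $v$.
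\end{remark}

\begin{thebibliography}{99}

\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999), 1--28.

\bibitem{DF} J.~Dedecker and X.~Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.} 125 (2015), 60--90.

\bibitem{DG} J.~Dedecker and S.~Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{DGW} H.~Djellout, A.~Guillin and L.~Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32 (2004), 2702--2732.

\bibitem{DKR} D.~Dolgopyat, A.~Kanigowski and F.~Rodriguez Hertz. Exponential mixing implies Bernoulli. \emph{Ann. of Math.} 199 (2024).

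\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26 (1984), 189--206.

\bibitem{JO} A.~Joulin and Y.~Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. \emph{Ann. Probab.} 38 (2010), 2418--2442.

\bibitem{Kl} B.~R. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038.

\bibitem{KR} A.~Kontorovich and M.~Raginsky. Concentration of measure without independence: a unified approach via the martingale method. arXiv:1602.00721.

\bibitem{Ma} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24 (1996), 857--866.

\bibitem{MW} M.~Maxwell and M.~Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28 (2000), 713--724.

\bibitem{Ol} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256 (2009), 810--864.

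\bibitem{Pa15} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20 (2015). arXiv:1212.2015.

\bibitem{Pa16} D.~Paulin. Mixing and concentration by Ricci curvature. \emph{J. Funct. Anal.} 270 (2016). arXiv:1404.2802.

\bibitem{PUW} M.~Peligrad, S.~Utev and W.~B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. \emph{Proc. Amer. Math. Soc.} 135 (2007), 541--550.

\bibitem{Ri} A.~Riekert. Convergence rates for empirical measures of Markov chains in dual and Wasserstein distances. arXiv:2101.06936.

\bibitem{Rio} E.~Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 330 (2000), 905--908.

\bibitem{Sch} L.~J. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inform. Theory} 42 (1996), 1745--1756.

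\bibitem{Tao} T.~Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \emph{Forum Math. Pi} 4 (2016), e8.

\bibitem{TV} A.~F. Timan and I.~A. Vestfrid. Any separable ultrametric space can be isometrically imbedded in $l_2$. \emph{Funct. Anal. Appl.} 17 (1983), 70--71.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WB} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25 (2019), 2620--2648.

\end{thebibliography}

\end{document}
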